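# On the relaxation complexity and hardness of polynomial optimization with nonconvex rank one

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic function with a fixed number of negative eigenvalues can be approximately minimized by solving few convex subproblems. We show that this fails for higher degrees, even if the Hessian never has more than one negative eigenvalue. Errors are measured relative to the range of the objective. For every $\varepsilon\in(0,1)$ there is a degree $d$ for which $\varepsilon$-approximate minimization of such polynomials over a box is NP-hard. Approximating them uniformly by a minimum of convex functions can require $2^{n/2}$ functions. Under the randomized exponential time hypothesis, no polynomial-time algorithm attains any $\varepsilon<1$ even for cubics, when the eigenvalue condition is imposed on the feasible polytope. For cubics that satisfy the condition on all of $\mathbb R^n$, the number of subproblems is independent of the dimension.

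**Keywords.** Global optimization; Hardness of approximation; Nonconvex rank; Polynomial optimization.

**2020 Mathematics Subject Classification.** 90C23, 90C26, 68Q17.

## 1. Introduction

Consider the problem
$$\text{(P)}\qquad \min\ f(x)\quad\text{s.t.}\quad x\in\Omega,$$
where $f$ is a polynomial of degree at most $d$ and $\Omega\subset\mathbb R^n$ is a compact convex set with an interior point. The *nonconvex rank* of $f$ on a set $X$ is the largest number of negative eigenvalues of $\nabla^2f(x)$ over $x\in X$.

Several familiar problems have nonconvex rank at most one. Among them are quadratic programming with one negative eigenvalue, which is NP-hard to solve exactly [18], quasiconvex minimization [7], and minimization of a product of two positive convex functions [16]. In the last two cases the direction of negative curvature may turn with $x$. A one-parameter family of convex problems nevertheless locates the minimum.

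Let $\Delta=f_{\max}-f_{\min}$ be the range of $f$ on $\Omega$. A point $\hat x\in\Omega$ is an *$\varepsilon$-approximate solution* if $f(\hat x)-f_{\min}\le\varepsilon\Delta$. Every feasible point attains $\varepsilon=1$. With no bound on the rank, even quadratic programming is hard to approximate [4].

For quadratics of fixed nonconvex rank $q$ on polytopes, Vavasis [22] showed that polynomially many convex subproblems in $n$ and $1/\varepsilon$ suffice. Del Pia [9] recently obtained such a scheme in the Turing model, allowing a fixed number of integer variables. For $m$ convex quadratic constraints, Zhang and Xia [23] reduced the count to $\lceil\sqrt{(m^2+m)q/\varepsilon}\rceil^q$, and proposed extending the theory to general nonconvex problems with convex constraints. Approximation schemes are also known for classes of objectives that depend on few linear forms [17].

The schemes of [22, 23] construct convex functions $\varphi_1,\dots,\varphi_J:\Omega\to\mathbb R\cup\{+\infty\}$ with
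$$f-\varepsilon\Delta\ \le\ \min_j\varphi_j\ \le\ f\quad\text{on }\Omega.\tag{1.1}$$
Minimizing each $\varphi_j$ then gives an $\varepsilon$-approximate solution. We call the least possible $J$ the *relaxation complexity* $N_\varepsilon(f,\Omega)$.

In this paper, we ask whether small nonconvex rank keeps (P) tractable beyond quadratics. The answer is negative already for rank one. For each fixed $\varepsilon\in(0,1)$ we prove the following.

- For some degree $d(\varepsilon)$, there are polynomials of nonconv ex rank one on $\mathbb R^n$ with $N_\varepsilon(f,[-1,1]^n)\ge2^{n/2}$. Finding an $\varepsilon$-approximate solution in this class is NP-hard (Theorem 3.4).
- For cubics of nonconvex rank at most one on the feasible polytope, no polynomial-time algorithm finds an $\varepsilon$-approximate solution, unless the randomized exponential time hypothesis fails (Theorem 5.2).

The bound on $N_\varepsilon$ is unconditional and concerns schemes of the form (1.1). The hardness results cover all algorithms. Thus, under the stated hypothesis, the problem passes from a fully polynomial approximation scheme at degree two to no nontrivial constant guarantee at degree three.

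The closest hardness results we know concern recognizing convexity of quartics [3], and of cubics on a box [2]. They do not address minimization under a bound on the nonconvex rank. Our cubic instances are a worst-case analogue of the spiked tensor model [19].

Section 2 gives an elementary positive result for contrast. Section 3 proves the exponential bound and NP-hardness. Section 4 analyzes a linearity test, which Section 5 turns into hard cubics. Section 6 concludes.

We write $\mathcal Q=[-1,1]^n$, $|\cdot|$ for the Euclidean norm, and $\succeq$ for the semidefinite order. A symmetric matrix that is positive semidefinite on a hyperplane has at most one negative eigenvalue. All our rank-one claims are proved in this way.

## 2. A slice based relaxation scheme

Suppose first that the nonconvex directions do not turn. That is, for some surjective affine map $L:\mathbb R^n\to\mathbb R^r$, the function $f$ is convex on every slice $\{x\in\Omega:L(x)=z\}$.

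Put $s=\varepsilon/(2d^2)$. Markov's inequality for polynomials, applied on a segment, gives
$$|f((1-s)x+sy)-f(x)|\le d^2s\Delta=\varepsilon\Delta/2,\qquad x,y\in\Omega.\tag{2.1}$$
By John's theorem we may assume $B\subseteq L(\Omega)\subseteq rB$, where $B$ is the unit ball. Choose an $s$-net $z_1,\dots,z_J$ of $rB$ with $J\le(1+2r/s)^r$, and define
$$\varphi_j(x)=\min\{f(x'):\ x'\in(1-s)x+s\Omega,\ L(x')=z_j\}-\varepsilon\Delta/2 .$$
Each $\varphi_j$ is convex. By (2.1), $f-\varepsilon\Delta\le\varphi_j\le f$ wherever $\varphi_j$ is finite. For each $x\in\Omega$, some $z_j$ lies in $(1-s)L(x)+sB$, and then $\varphi_j(x)$ is finite. Hence (1.1) holds.

Now let $f$ be a cubic of nonconvex rank at most $q$ on $\mathbb R^n$. Write $\nabla^2f(x)=H_0+H_1(x)$ with $H_1$ linear. Replacing $x$ by $tx$ and letting $t\to\pm\infty$ shows that $\operatorname{rank}H_1(x)\le2q$. Choose $x_0$ maximizing this rank, and let $V=\ker H_1(x_0)$.

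For small $t$, the Schur complement of $H_1(x_0+tx)$ on $V$ equals $tH_1(x)|_V+O(t^2)$, and it must vanish. So $\nabla^2f(x)|_V=H_0|_V$ as quadratic forms, for all $x$. It follows that $f$ is convex along one fixed subspace of codimension at most $3q$. We have proved the following.

**Proposition 2.1.** *If $f$ is convex on the parallel slices of $\Omega$ along a subspace of codimension $r\ge1$, then $N_\varepsilon(f,\Omega)\le(1+4rd^2/\varepsilon)^r$. This bound holds with $r=3q$ for every cubic of nonconvex rank $q\ge1$ on $\mathbb R^n$.*

**Remark 2.2.** On the box, (2.1) and a subdivision into equal subcubes give $N_\varepsilon(f,\mathcal Q)\le\lceil2d^2/\varepsilon\rceil^n$ with no assumption on the rank. The next section shows that nonconvex rank one can improve only the base of this exponential.

## 3. An expander code based lower bound

We place a deep well at each word of an expander code [20], and then remove all but one of the negative eigenvalues by adding convex terms of small range.

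Fix a rational $0<\zeta\le(1-\varepsilon)/1000$. Constants in this section depend only on $\zeta$, and $n$ is a sufficiently large power of two.

We use the explicit lossless expanders of [8]; see also [14, Section 10]. For every $\beta\in(0,1/4)$ there are $\gamma>0$ and $2\le D\le\beta^{-O(1)}$ with the following property. In polynomial time one can construct a bipartite graph with $n$ left vertices of degree $D$ and $n/4$ right vertices, in which every left set $S$ with $|S|\le\gamma n$ has at least $(1-\beta)D|S|$ neighbors.

Put $k=4D$, and fix $\beta$ so small that $\beta\ln(k+1)\le\zeta^2$. Split the neighborhood of each right vertex into as few sets of size at most $k$ as possible. This gives at most $n/2$ sets $e\subseteq\{1,\dots,n\}$, called *checks*. Each index lies in at most $D$ checks, and
$$\text{every $S$ with $|S|\le\gamma n$ meets at least $(1-\beta)D|S|$ checks.}\tag{3.1}$$
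By counting, at most $2\beta D|S|$ incidences between such an $S$ and the checks belong to checks that meet $S$ more than once. If $S\neq\emptyset$, some check meets it exactly once.

A *codeword* is a vector $x\in\{\pm1\}^n$ with $\prod_{i\in e}x_i=1$ for all checks. Distinct codewords therefore differ in more than $\gamma n$ coordinates. Gaussian elimination finds $n/2$ *free coordinates*, on which codewords take all sign patterns.

Take a possibly empty 3-CNF formula on the free coordinates, with three distinct variables per clause and each variable in at most five clauses. Let $U_j$ be the multilinear extension of the indicator that clause $j$ is violated. Define
$$p(x)=\frac1{nD}\sum_e\Big(1-\prod_{i\in e}x_i\Big)+\frac\zeta n\sum_jU_j(x).$$
On $\mathcal Q$ we have $0\le p\le1$. Row sums give $\|\nabla^2\sum_jU_j\|\le3$ and $\|n\nabla^2p\|\le K:=k+3$ there. For $x\in\mathcal Q$ and $|t|\le1$, put
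$$w_i=1-|x_i|,\qquad \bar w=\frac1n\sum_iw_i,\qquad \omega(t)=11\zeta+\frac{32\beta}{\zeta(1-|t|+1/k)} .$$
Our choice of $\beta$ gives $\int_0^1\omega\le43\zeta$.

**Lemma 3.1.** *Let $x\in\mathcal Q$.*

*(a) $p(x)\ge\min\{\bar w/4,\gamma/8\}$.*

*(b) If $v$ has at most $\gamma n$ nonzero entries, then $n|v^T\nabla^2p(x)v|\le\sum_i\omega(x_i)v_i^2$.*

*Proof.* (a) Let the random set $X$ contain each $i$ independently with probability $w_i$. Then $1-\prod_{i\in e}x_i\ge\Pr(X\cap e\ne\emptyset)$. By (3.1),
$$p(x)\ge\frac1{2n}\,\mathbb E\min\{|X|,n_0\},\qquad n_0=\lfloor\gamma n\rfloor .$$
The right side is monotone in the $w_i$, so it suffices to treat $\bar w\le\gamma/2$. Use $\min\{t,n_0\}\ge t-t^2/(4n_0)$ and $\mathbb E|X|^2\le n\bar w(n\bar w+1)$. They show that the expectation is at least $n\bar w/2$.

(b) Every nonempty subset $S$ of the support of $v$ has an element lying in at most $2\beta D$ checks that contain another element of $S$. Remove such elements one at a time. For a check $e$ meeting the support, let $i_e$ be its last removed element. Each $i$ in the support then lies in at most $2\beta D$ checks with $i\ne i_e$.

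Fix such a check, and put $W=\sum_{i\in e}w_i$ and $y=\sum_{i\in e\setminus\{i_e\}}|v_i|$. The pure second derivatives of $\prod_{i\in e}x_i$ vanish. The mixed ones have absolute value at most $\exp(2-W)$. By Cauchy–Schwarz,
$$y^2\le(W+1)\sum_{i\in e\setminus\{i_e\}}\frac{v_i^2}{w_i+1/k}.$$
Hence the Hessian form of this product at $v$ has absolute value at most
$$8\exp(-W)\,(2|v_{i_e}|y+y^2)\le8\zeta v_{i_e}^2+\frac{16}\zeta\sum_{i\in e\setminus\{i_e\}}\frac{v_i^2}{w_i+1/k}.$$
Sum over the checks, divide by $D$, and add $3\zeta|v|^2$ for the clauses. ∎

Approximate $\sqrt{2\omega}$ from above on $[-1,1]$ by an even rational polynomial, square it, and integrate twice. This gives an even polynomial $\psi$, convex on $\mathbb R$, with $\psi''\ge2\omega$ on $[-1,1]$ and $\ell:=\psi'(1)\le100\zeta$. Set
$$c(x)=1-\frac1{4\ell n}\sum_i\big(\psi(1)-\psi(x_i)\big).$$
Then $c$ is convex and at least $3/4$ on $\mathbb R^n$, and $1-\bar w/4\le c\le1$ on $\mathcal Q$.

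For a large integer $R$, put $M=R^3$, $P=R^2$ and
$$f_0(x)=-(1-p(x))^M+4\ell\,c(x)^M+\frac\zeta n\sum_i\big(x_i^2+x_i^{2P}\big).$$
For every $x\in\mathbb R^n$ and $v\perp\nabla p(x)$, we have $n\,v^T\nabla^2f_0(x)v\ge v^TH(x)v$, where
$$H(x)=M(1-p)^{M-1}n\nabla^2p+\operatorname{Diag}\Big(Mc^{M-1}\psi''(x_i)+2\zeta+2P(2P-1)\zeta x_i^{2P-2}\Big).$$

**Lemma 3.2.** *If $R$ is a sufficiently large constant, then $H(x)\succeq\zeta I$ on $\mathcal Q$.*

*Proof.* If $p(x)\ge R^{-5/2}$, the first term of $H$ has norm at most $R^3K\exp(-\sqrt R/2)\le\zeta$, and we are done.

Otherwise, Lemma 3.1(a) gives $\bar w\le4p(x)$. Consequently $c\ge1-p$, and the set $S=\{i:w_i>1/P\}$ has at most $4R^{-1/2}n\le\gamma n$ elements. Split $v$ into its parts on and off $S$, and apply Lemma 3.1(b) to the first part:
$$n|v^T\nabla^2p\,v|\le\sum_{i\in S}\big(\omega(x_i)+\zeta\big)v_i^2+(K+K^2/\zeta)\sum_{i\notin S}v_i^2 .$$
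For $i\in S$, we have $Mc^{M-1}\psi''(x_i)\ge M(1-p)^{M-1}(\omega(x_i)+\zeta)$. For $i\notin S$, we have $x_i^{2P-2}\ge\exp(-2)$, so the last diagonal term of $H$ is at least $\zeta R^4/4\ge M(K+K^2/\zeta)$. ∎

We next extend this estimate from the box to the whole space.

**Lemma 3.3.** *There is a polynomial $g$ of constant degree, computable in polynomial time, such that $0\le g\le\zeta$ on $\mathcal Q$ and $H+n\nabla^2g\succeq0$ on $\mathbb R^n$.*

*Proof.* Let $\mathcal E$ list the checks, the variable sets of the clauses, and the singletons. It has at most $3n$ members, each of size at most $k$, and each index lies in at most $D+6$ of them. Put $d_0=\max\{k,2P,\deg\psi\}$, and let $\kappa>0$ be a small rational. Constants in $O(\cdot)$ below are independent of $\kappa$ and $n$.

Call $e\in\mathcal E$ *far* at $x$ if $\max_{i\in e}|x_i|>1+\kappa$. For a large integer $P_1$, the convex polynomial
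$$\lambda_e(x)=\frac{|x_e|^2}{4k}+\sum_{i\in e}\Big(\frac{x_i}{1+\kappa/2}\Big)^{2P_1}$$
is at most $1/2$ on $\mathcal Q$, and at least $2$ when $e$ is far. Thus a sufficiently high power $\Lambda_e$ of $\lambda_e$ is convex, is at most $\kappa$ on $\mathcal Q$, and satisfies
$$\Lambda_e\ge\kappa^{-1}|x_e|^{d_0},\qquad\nabla^2\Lambda_e\succeq\kappa^{-1}|x_e|^{d_0}I_e\qquad\text{when $e$ is far.}$$
Here $I_e$ is the identity on the coordinates in $e$. Put $\Lambda=\frac1n\sum_e\Lambda_e$, $\Sigma=\sum_e\nabla^2\Lambda_e$, $P_2=\lceil\kappa^{-1/2}\rceil$, and
$$g=(1+\Lambda+\kappa|x|^2/n)^{P_2}-1 .$$
On $\mathcal Q$ we have $0\le g\le(1+4\kappa)^{P_2}-1\le\zeta$ for small $\kappa$.

Let $\bar x$ be the projection of $x$ onto $\mathcal Q$. Each summand of $np$, $nc$ or $\sum_ix_i^{2P}$ involves only the variables of one $e\in\mathcal E$. Between $\bar x$ and $x$, its value and its Hessian change by $O(\kappa)$ if $e$ is not far, and by $O(|x_e|^{d_0})$ if it is.

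Therefore $p$ and $c$ change by $O(\kappa(1+\Lambda))$, and the changes in the three summed Hessians lie between $\pm O(\kappa)(I+\Sigma)$. By Lemma 3.2, for a constant $C$ independent of $\kappa$,
$$H(x)+n\nabla^2g(x)\succeq\zeta I-C\kappa(1+\Lambda)^M(I+\Sigma)+(1+\Lambda)^{P_2-1}(\Sigma+2\kappa I).$$
For small $\kappa$, the coefficient of $\Sigma$ is nonnegative. So is the coefficient of $I$: use $C\kappa2^M\le\zeta$ if $\Lambda\le1$, and $2^{P_2-M}\ge C$ if $\Lambda>1$. ∎

Thus $f=f_0+g$ has constant degree and nonconvex rank at most one on $\mathbb R^n$. It satisfies
$$0\le f+(1-p)^M\le403\zeta\quad\text{on }\mathcal Q.\tag{3.2}$$

**Theorem 3.4.** *For every $\varepsilon\in(0,1)$ there is a $d$ such that the following hold for rational polynomials of degree at most $d$ and nonconvex rank at most one on $\mathbb R^n$.*

*(i) For every sufficiently large power of two $n$, one such polynomial has $N_\varepsilon(f,[-1,1]^n)\ge2^{n/2}$.*

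*(ii) Finding an $\varepsilon$-approximate minimizer of such a polynomial over $[-1,1]^n$ is NP-hard.*

*Proof.* (i) Use the empty formula, and take $R$ so large that $(1-\gamma/8)^M\le\zeta$. By (3.2), $f\le-1+403\zeta$ at each codeword, and $\Delta\le1+403\zeta$. The midpoint of two distinct codewords has $\bar w>\gamma$, so $f\ge-\zeta$ there by Lemma 3.1(a).

Suppose one $\varphi_j$ in (1.1) attains the minimum at two codewords. Convexity at their midpoint gives
$$-\zeta-\varepsilon\Delta\le-1+403\zeta .$$
Then $1-\varepsilon\le807\zeta$, a contradiction. There are at least $2^{n/2}$ codewords.

(ii) Consider 3-CNF formulas in which every variable occurs in exactly five clauses. For some $\eta_0>0$, it is NP-hard to distinguish satisfiable ones from those in which every assignment violates at least an $\eta_0$ fraction of the clauses [10].

Given such a formula with $\nu$ variables, choose $2\nu\le n<4\nu$, and take $R$ so large that $(1-\zeta\eta_0/4)^M\le\zeta$. Since $f$ has constant degree, it can be expanded in polynomial time.

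If the formula is satisfiable, then $p=0$ at some codeword. By (3.2), every $\varepsilon$-approximate solution has value at most $-(1-\varepsilon)+403\zeta<-\zeta$. In the other case, multilinearity gives $p\ge\zeta\eta_0/4$ on $\mathcal Q$, so $f\ge-\zeta$ on $\mathcal Q$. ∎

**Remark 3.5.** The nonconvex direction in these instances is explicit: $\nabla^2f(x)$ is positive semidefinite on $\nabla p(x)^\perp$. A quasiconvex function satisfies the same condition with $p=f$.

## 4. A low-rank matrix based linearity test

To reach degree three, we need checks on three variables that still expand strongly. Low-rank matrices provide them, as in the expanders of Golowich [12].

Let $F$ be a field of characteristic two with $Q$ elements, where $Q$ exceeds a suitable absolute constant. We work with $k_1\times k_2$ matrices over $F$, where $k_1,k_2\ge2$. Random objects are uniform and independent unless stated otherwise, and constants in $O(\cdot)$ are absolute.

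Put $\chi(s)=(-1)^{\operatorname{Tr}_{F/\mathbb F_2}s}$. The characters of the additive group of matrices are $u_S(b)=\chi(\operatorname{tr}S^Tb)$. Let $\mu_j$ be the law of $AY$ for $A\in F^{k_1\times j}$ and $Y\in F^{j\times k_2}$. Since $\mathbb E_{\mu_j}u_S=Q^{-j\operatorname{rank}S}$,
$$|\mathbb E_{\mu_j}u_Su_{S'}|\le1/Q\qquad(S\ne S',\ j\ge1).\tag{4.1}$$
For a real function $g$ on matrices, put $[g]_j=\max_S|\mathbb E_{\mu_j}gu_S|$.

The action $(A,Y)\mapsto(AG,G^{-1}Y)$ of $G\in GL_j(F)$ preserves both the uniform measure and the product $AY$. Averaging over this action is an orthogonal projection, which we denote by $\Pi$.

**Lemma 4.1.** *Let $j\ge2$, $a,y\in F^{k_1}$, $c,z\in F^{k_2}$ and $D\sim\mu_{j-2}$. Then*
$$\operatorname{Var}_{a,c,D}\big(\mathbb E_{y,z}\,g(yc^T+az^T+D)\big)\le Q^{-1}\,\mathbb E_{\mu_j}g^2 .$$

*Proof.* Write the argument of $g$ as $AY$, with $y$ the first column of $A$ and $z^T$ the second row of $Y$. The Fourier coefficients of $(A,Y)\mapsto g(AY)$ are constant on the orbits $\{(\Xi G^T,G^{-T}\Upsilon)\}$ of frequencies. Averaging over $y,z$ retains only the frequencies for which the first column of $\Xi$ and the second row of $\Upsilon$ vanish. These form at most a $1/Q$ fraction of each nonzero orbit. Apply Parseval's identity. ∎

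**Lemma 4.2.** *If $j\ge2$ and $|g|\le1$, then $\mathbb E_{D\sim\mu_1}[g(D+\cdot)]_j\le[g]_{j+1}+O(Q^{-1/2})$.*

*Proof.* Let $AY\sim\mu_{j+1}$ and $D=Ae_1e_1^TY$. For suitable matrices $S(D)$ and signs $\theta(D)$, the left side equals $\mathbb E\,g(AY)\phi$, where $\phi=\theta(D)u_{S(D)}(AY)$. Put
$$\theta_S=\mathbb E\,\theta(D)\mathbf 1_{S(D)=S},\qquad\phi'=\sum_S\theta_Su_S(AY).$$
Since $\sum_S|\theta_S|\le1$, we have $\mathbb E\,g(AY)\phi'\le[g]_{j+1}$. It therefore suffices to prove $\|\Pi\phi-\phi'\|_2^2=O(1/Q)$.

By (4.1), both $\|\phi'\|_2^2$ and $\langle\Pi\phi,\phi'\rangle=\langle\phi,\phi'\rangle$ equal $\sum_S\theta_S^2+O(1/Q)$. It remains to show the same for $\|\Pi\phi\|_2^2=\mathbb E_G\langle\phi,\phi\circ G\rangle$.

Put $s=Ge_1$ and $t^T=e_1^TG^{-1}$. The pair $(s,t)$ is uniform subject to $t^Ts=1$, so $s_1t_1\ne1$ with probability $1-O(1/Q)$. Fix such a $G$. Then $\operatorname{span}(e_1,s)$ is two-dimensional and complementary to $\{e_1,t\}^\perp$.

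Accordingly, $AY$ is the sum of two matrices. The first is determined by the four independent uniform vectors $Ae_1$, $As$, $e_1^TY$ and $t^TY$. The second is independent of them and has law $\mu_{j-1}$. In particular, $D$ and $D'=As\,t^TY$ are independent. The event $S(D)=S(D')$ contributes $\sum_S\theta_S^2$ to $\langle\phi,\phi\circ G\rangle$. By (4.1) applied to the second summand, its complement contributes $O(1/Q)$. ∎

The next lemma says that large Fourier coefficients on the subspaces $\{yc^T+az^T\}_{y,z}$ come from global ones. Its proof conditions on a single local view, as is done in agreement testing [5]. It also uses the theorem of Blum, Luby and Rubinfeld [6]: if a map $Z$ between finite abelian groups violates $Z(v)+Z(v')=Z(v+v')$ with probability $\epsilon<1/6$, then it differs from a homomorphism on at most a $2\epsilon$ fraction of inputs.

**Lemma 4.3.** *If $|g|\le1$, then*
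$$\mathbb E_{a,c}\max_S\big|\mathbb E_{y,z}(gu_S)(yc^T+az^T)\big|\le[g]_2+2Q^{-1/40}.$$

*Proof.* Put $\eta=Q^{-1/40}$ and $\omega=(a,c)$, and denote the inner expectation by $g_\omega(S)$. Let $\mathcal B$ be the set of $\omega$ with $\max_S|g_\omega(S)|>[g]_2+\eta$. It suffices to show $\Pr(\mathcal B)<\eta$, so suppose otherwise.

Choose maximizers $S_\omega$. Let $\theta_\omega$ be the sign of $g_\omega(S_\omega)$ on $\mathcal B$, and zero elsewhere. Multiplying $a$ or $c$ by a nonzero scalar does not change $g_\omega$, so we make these choices invariant under such scalings.

*Step 1: many pairs agree.* Say that $\omega=(a,c)$ and $\omega'=(a',c')$ *agree* if both lie in $\mathcal B$ and
$$a^T(S_\omega-S_{\omega'})c'=0,\qquad a'^T(S_\omega-S_{\omega'})c=0 .$$
Let $A$ have columns $y,a$, let $Y$ have rows $c^T,z^T$, and put $\phi=\theta_\omega u_{S_\omega}(AY)$. Then $\eta^2\le\mathbb E\,g(AY)\phi\le\|\Pi\phi\|_2$.

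For $G\in GL_2(F)$, put $s=Ge_2$ and $t^T=e_1^TG^{-1}$, so that $t^Ts=0$. With probability $1-O(1/Q)$ we have $s_1\ne0$, and then also $t_2\ne0$. For such a $G$, the pair $(a',c')=(As,Y^Tt)$ is uniform and independent of $(a,c)$, and
$$AY=t_2^{-1}ac'^T+s_1^{-1}a'c^T .$$
By scaling invariance, in computing $\langle\phi,\phi\circ G\rangle$ we may average these two coefficients over all nonzero values. A pair that does not agree then contributes $O(1/Q)$. Hence two random pairs agree with probability at least $\eta^4-O(1/Q)\ge\eta^4/2$.

*Step 2: choosing a neighborhood.* Let $\mathcal C(\omega')$ be the set of pairs that agree with $\omega'$. For $r\in\{3,6\}$, draw $\omega_1,\dots,\omega_r$ uniformly subject to $\sum a_i=0$. Call the tuple *bad* if it lies in $\mathcal C(\omega')$ and $\sum S_{\omega_i}^Ta_i\ne0$.

Agreement forces the last vector to be orthogonal to $c'$. So a fixed tuple is bad for at most a $1/Q$ fraction of all $\omega'$. The same holds for the transposed notion, with $\sum c_i=0$ and $\sum S_{\omega_i}c_i\ne0$.

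Let $\pi(\omega')$ be the sum of the four probabilities of being bad. The mean of $\Pr(\mathcal C(\omega'))-Q\eta^4\pi(\omega')/16$ is at least $\eta^4/4$. We can therefore fix a scaling-invariant set $\mathcal C=\mathcal C(\omega')$ with
$$\rho:=\Pr(\mathcal C)\ge\eta^4/4,\qquad\pi\le16/(Q\eta^4).$$

*Step 3: finding a linear map.* The density $w(a)=\rho^{-1}\Pr_c((a,c)\in\mathcal C)$ is scaling-invariant, and $\mathbb Ew^2\le1/\rho$. So each nontrivial Fourier coefficient of $w$ has square at most $1/(\rho(Q-1))$. Hence $\|w*w-1\|_2^2=O(\rho^{-2}/Q)$, and $w*w\ge1/2$ outside a set of measure $O(\rho^{-2}/Q)$.

Choose one nonzero vector $v$ on each line through the origin. Independently for each such $v$, draw $\omega_1,\omega_2\in\mathcal C$ uniformly subject to $a_1+a_2=v$, and set
$$Z(v)=S_{\omega_1}^Ta_1+S_{\omega_2}^Ta_2 .$$
Set $Z(v)=0$ if no such pair exists, and extend by $Z(tv)=tZ(v)$.

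For linearly independent $v,v'$, a failure of $Z(v)+Z(v')=Z(v+v')$ exhibits a bad 6-tuple. Where $w*w\ge1/2$ at all three points, the law of this tuple has density at most $8\rho^{-6}$ with respect to the law in Step 2. Thus the failure probability $\epsilon_1$ has expectation $O(\rho^{-6}\pi+\rho^{-2}/Q)$.

In the same way, using triples,
$$\epsilon_2=\Pr\big(Z(a)\ne S_\omega^Ta\mid\omega\in\mathcal C\big)$$
has expectation $O(\rho^{-3}(\pi+1/Q))$. Fix $Z$ with $\epsilon_1/\rho+\epsilon_2=O(\eta^{-32}/Q)=O(Q^{-1/5})$.

By [6], $Z$ agrees with an additive map $\Phi$ outside a set of measure $2\epsilon_1$. For each $t\neq0$, the additive map $v\mapsto\Phi(tv)-t\Phi(v)$ vanishes on more than half of all inputs, so it is zero. Hence $\Phi(v)=S_1^Tv$ for some matrix $S_1$, and $S_\omega^Ta=S_1^Ta$ on at least three quarters of $\mathcal C$. By symmetry, for some $S_2$ we have $S_\omega c=S_2c$ on at least three quarters of $\mathcal C$.

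*Step 4: the contradiction.* Both identities hold on a set of measure at least $\rho/2>2/Q$, and on this set $a^T(S_1-S_2)c=0$. Therefore $S_1=S_2$. On the same set,
$$|g_\omega(S_1)|=|g_\omega(S_\omega)|>[g]_2+\eta .$$
By Lemma 4.1 applied to $gu_{S_1}$ and Chebyshev's inequality, this event has probability at most $1/(Q\eta^2)<\rho/2$. ∎

We now define the test. Put $\mu=\mu_{22}$, $\|g\|^2=\mathbb E_\mu g^2$ and $\hat g(S)=\mathbb E_\mu gu_S$. For each matrix $C$ of rank at most $10$, fix a factorization $C=A_0Y_0$ with inner dimension $10$. For $i\in\mathbb Z/3$, draw $A_i,Y_i,y_i,z_i$ and $a,c$ uniformly subject to
$$A_1+A_2+A_3=A_0,\qquad y_1+y_2+y_3=0,\qquad z_1+z_2+z_3=0 .$$
Here the residues are written $1,2,3$, and the $A_i,Y_i$ have the same sizes as $A_0,Y_0$. Set
$$D_i=A_iY_i+A_{i+1}(Y_{i+1}+Y_0),\qquad b_i=D_i+y_ic^T+az_i^T .$$
Then $b_1+b_2+b_3=C$, each $b_i$ has law $\mu$, and the joint law is cyclically symmetric. Define
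$$T_C(g_1,g_2,g_3)=\mathbb E\,g_1(b_1)g_2(b_2)g_3(b_3).$$

**Proposition 4.4.** *For all real functions $g_1,g_2,g_3$,*
$$|\mathbb E\,g_2(b_2)g_3(b_3)-\mathbb E_\mu g_2\,\mathbb E_\mu g_3|\le\|g_2\|\|g_3\|/Q,\tag{4.2}$$
$$|T_C(u_S,g_2,g_3)-u_S(C)\hat g_2(S)\hat g_3(S)|\le\|g_2\|\|g_3\|/Q,\tag{4.3}$$
$$|T_C(g_1,g_2,g_3)|\le\big([g_1]_{22}+3Q^{-1/40}\|g_1\|_\infty\big)\|g_2\|_\infty\|g_3\|_\infty .\tag{4.4}$$

*Proof.* Given $a,c$ and the $D_i$, the matrices $b_2,b_3$ are independent. Lemma 4.1 and Cauchy–Schwarz give (4.2). Since $u_S(b_1)=u_S(C)u_S(b_2)u_S(b_3)$, (4.3) follows.

For (4.4), assume $|g_i|\le1$ and condition in the same way. Fourier expansion on the subspace $\{yc^T+az^T\}_{y,z}$ bounds the conditional expectation, in absolute value, by the largest absolute Fourier coefficient of $g_1(D_1+\cdot)$ on that subspace. Average over $a,c$ using Lemma 4.3. Then average over $D_1\sim\mu_{20}$ by applying Lemma 4.2 twenty times. ∎

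## 5. A linearity test based hardness result for cubics

The *randomized exponential time hypothesis* says that bounded-error algorithms for 3-SAT need time exponential in the number of variables. By sparsification [15], it excludes time $2^{o(N)}$, where $N$ is the number of variables plus clauses. We give a reduction of subexponential size, as was done for tensor norms in [13].

Given a formula, add the random parity equations of Valiant and Vazirani [21]. An unsatisfiable formula stays unsatisfiable. A satisfiable one is left with exactly one solution with probability at least a constant times $1/N$.

After increasing $N$ by a constant factor, we may assume $N=h^3$ and write the resulting system as
$$\ell_{1j}(W)\,\ell_{2j}(W)\,\ell_{3j}(W)=0,\qquad j=1,\dots,2N.\tag{5.1}$$
Here $W$ is an $h\times h^2$ matrix of unknowns, and the $\ell_{rj}$ are affine forms over $\mathbb F_2$. The system includes equations that force the original variables into $\{0,1\}$ and the padding variables to $0$. So it has the same solutions over every extension field.

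Let $Q_0$ be the least power of two with $Q_0\ge N^2$. Put $Q=Q_0^{4000}$, and let $F_0\subset F$ be the fields of these sizes.

We first verify (5.1) with ten queries of the form $a^TSc$ to a matrix $S$. The construction combines quadratic arithmetic programs [11] with the inner product protocol of [1].

Choose distinct $\tau_1,\dots,\tau_{2N}\in F_0$. Interpolation gives scalar polynomials $m_r$ and matrix polynomials $M_r$, of degree less than $2N$, such that
$$\ell_{rj}(W)=m_r(\tau_j)+\operatorname{tr}\big(WM_r(\tau_j)^T\big).$$
A *certificate* over $F$ consists of:

- the matrix $W$;
- a polynomial $R_0(\tau)$ of degree less than $4N$;
- polynomials $R_r(\tau,\sigma)$, $r=1,2,3$, of degree less than $2N$ in $\tau$ and at most $2h-2$ in $\sigma$.

Let $R_r^*(\tau)$ be the coefficient of $\sigma^{h-1}$ in $R_r$. The certificate is *valid* if the following identities hold:
$$R_r(\tau,\sigma)=(1,\sigma,\dots,\sigma^{h-1})\,WM_r(\tau)^T\,(\sigma^{h-1},\dots,\sigma,1)^T,\qquad r=1,2,3,\tag{5.2}$$
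$$\prod_{r=1}^3\big(m_r(\tau)+R_r^*(\tau)\big)=R_0(\tau)\prod_{j=1}^{2N}(\tau-\tau_j).\tag{5.3}$$
Identity (5.2) implies $R_r^*=\operatorname{tr}(WM_r^T)$. Hence valid certificates correspond bijectively to solutions of (5.1).

Store a certificate in a matrix $S$ with $k_2=h^2$ columns. Its first $h$ rows are $W$. Each coefficient whose $\tau$-exponent is $j_1h^2+j_2$, with $0\le j_2<h^2$, goes in column $j_2$. Its row is indexed by the polynomial, by $j_1$ and by the $\sigma$-exponent. There are $k_1\le12h^2$ rows, and every matrix represents exactly one certificate.

For given $\tau,\sigma$, consider $R_0(\tau)$, the three $R_r(\tau,\sigma)$, the three $R_r^*(\tau)$, and the three right sides of (5.2). These ten values have the form $a_i^TSc_i$ with known vectors $a_i,c_i$.

Let $\operatorname{acc}(S)$ be the probability, over $\tau,\sigma\in F_0$, that all ten values lie in $F_0$ and satisfy (5.2) and (5.3). By the Schwartz–Zippel lemma,
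$$\operatorname{acc}(S)=1\ \text{ if $S$ is valid},\qquad \operatorname{acc}(S)\le6N/Q_0\le 6/N\ \text{ otherwise}.\tag{5.4}$$
For each $(\tau,\sigma)$, at most $Q_0^{10}$ answer vectors $s$ are accepted. The indicator of one such vector is
$$\mathbb E_{t\in F^{10}}\ \chi(t^Ts)\,u_S\Big(\sum_it_ia_ic_i^T\Big).$$
We thus obtain explicit rational numbers $\gamma_C$, indexed by the matrices of rank at most $10$, with
$$\operatorname{acc}(S)=\sum_C\gamma_Cu_S(C),\qquad\sum_C|\gamma_C|\le Q_0^{10}.$$

Define $T=\sum_C\gamma_CT_C$. If (5.1) has no solution, let $T^*=0$. If it has exactly one, with certificate $S^*$, let
$$T^*(g_1,g_2,g_3)=\hat g_1(S^*)\hat g_2(S^*)\hat g_3(S^*).$$

**Lemma 5.1.** *If (5.1) has at most one solution, then*
$$|(T-T^*)(g_1,g_2,g_3)|\le O(1/N)\,\|g_1\|_\infty\|g_2\|\|g_3\| .$$

*Proof.* Assume that the three norms are at most $1$. Put $\lambda=Q^{-1/360}$, so that $Q_0^{10}\lambda\le1/N$.

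For $i=2,3$, the part of $g_i$ where $|g_i|>1/\lambda$ has $L_1(\mu)$ norm at most $\lambda$. By (4.2) applied to absolute values, deleting these parts changes each $T_C$ by $O(\lambda)$. It also changes $T^*$ by $O(\lambda)$. We may therefore assume $|g_2|,|g_3|\le1/\lambda$.

By (4.1), the Gram matrix of any set $\mathcal L$ of characters has norm at most $1+|\mathcal L|/Q$. Hence
$$\sum_{S\in\mathcal L}\hat g_i(S)^2\le1+|\mathcal L|/Q.\tag{5.5}$$
Let $\mathcal L$ consist of all $S$ with $|\hat g_1(S)|\ge\lambda^3$, together with $S^*$ if it exists. By (5.5), $|\mathcal L|\le3\lambda^{-6}$.

The remainder $g'=g_1-\sum_{S\in\mathcal L}\hat g_1(S)u_S$ satisfies $\|g'\|_\infty\le4\lambda^{-6}$ and $[g']_{22}\le\lambda^3+|\mathcal L|/Q$. Since $Q^{-1/40}=\lambda^9$, (4.4) gives $|T_C(g',g_2,g_3)|=O(\lambda)$. Applying (4.3) to the other terms and summing over $C$, we get
$$T(g_1,g_2,g_3)=\sum_{S\in\mathcal L}\operatorname{acc}(S)\,\hat g_1(S)\hat g_2(S)\hat g_3(S)+O(Q_0^{10}\lambda).$$
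The term of $S^*$, if present, equals $T^*(g_1,g_2,g_3)$. By (5.4) and (5.5), the other terms total at most $12/N$ in absolute value. ∎

Introduce a real variable $x_b$ for each matrix $b$ of rank at most $22$, and let $n$ be the number of these variables. For a fixed small rational $\delta>0$, define the cubic
$$f(x)=\delta\|x\|^2-T(x,x,x).$$
Suppose that (5.1) has at most one solution and that $N$ is large. By cyclic symmetry and Lemma 5.1, for $x\in\mathcal Q$,
$$v^T\nabla^2f(x)v=2\delta\|v\|^2-6T(x,v,v)\ge-6T^*(x,v,v).$$
So $f$ has nonconvex rank at most one on $\mathcal Q$, and it is convex there if there is no solution. Moreover,
$$|f(x)+T^*(x,x,x)|\le2\delta\quad\text{on }\mathcal Q.\tag{5.6}$$

Finally, define the polytope
$$\Omega=\Big\{x\in\mathcal Q:\ 1+\sum_{t\in F\setminus\{0\}}\chi(ts)\,x_{tb}\ge0\ \text{ for all $b$ and all $s\in F$}\Big\}.$$
The origin is an interior point. Each $u_S$ lies in $\Omega$, because the left side of each inequality is then $0$ or $Q$. Taking $s=\operatorname{tr}S^Tb$ and averaging over the scaling-invariant measure $\mu$ shows that
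$$\hat x(S)\ge-1/(Q-1)\qquad\text{for all $x\in\Omega$ and all $S$}.\tag{5.7}$$

**Theorem 5.2.** *Assume the randomized exponential time hypothesis, and fix $\varepsilon\in(0,1)$. No randomized polynomial-time algorithm finds an $\varepsilon$-approximate solution of (P) for all rational polytopes $\Omega$ and rational cubics $f$ of nonconvex rank at most one on $\Omega$. The same is true of time $\exp(O(\log^\alpha L))$, where $L$ is the input length and $\alpha<3/2$ is fixed. If $\varepsilon<1/2$, both statements hold already for $\Omega=[-1,1]^n$.*

*Proof.* Enumerating all choices in the verification and in the tests constructs $f$ and $\Omega$ in time
$$Q^{O(k_1+k_2)}=2^{O(N^{2/3}\log N)} .$$
Run the supposed algorithm for its allotted time, which is $2^{o(N)}$. Declare the formula satisfiable if it returns a feasible point with $f<-2\delta$.

If the formula is unsatisfiable, no such point exists, by (5.6). If (5.1) has exactly one solution, then (5.6) and (5.7) give
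$$f_{\min}\le f(u_{S^*})\le-1+2\delta,\qquad f_{\max}\le3\delta .$$
An $\varepsilon$-approximate solution then has value at most $-(1-\varepsilon)+3\delta$. This is less than $-2\delta$ if $\delta<(1-\varepsilon)/5$.

If (5.1) has several solutions, the rank condition may fail. The formula is then satisfiable, so no false declaration can result. Repeating the procedure $O(N)$ times decides 3-SAT in randomized time $2^{o(N)}$, a contradiction.

On the box, we use $f_{\max}\le1+2\delta$ instead, and choose $\delta<(1-2\varepsilon)/4$. ∎

**Remark 5.3.** The rank condition in Theorem 5.2 is imposed on the feasible set. If a cubic satisfies it on all of $\mathbb R^n$, Proposition 2.1 bounds the number of convex subproblems in terms of $\varepsilon$ alone.

## 6. Conclusion

Small nonconvex rank makes quadratic optimization approximable because the nonconvex directions are the same at every point. Once a single nonconvex direction is allowed to turn, for each $\varepsilon<1$ some fixed degree gives exponential relaxation complexity and NP-hardness of $\varepsilon$-approximation. Under the randomized exponential time hypothesis, approximation fails already for cubics of nonconvex rank one on the feasible polytope.

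The degree in Theorem 3.4 is large and depends on $\varepsilon$. We do not know the smallest degree for which that theorem holds, nor whether the conclusion of Theorem 5.2 follows from $\mathrm P\ne\mathrm{NP}$ for deterministic algorithms. Our feasible sets have many constraints, so the case of a single ball constraint is also left open.
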